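\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Optimal Acceleration for Proximal Minimization\\
of the Sum of Convex and Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For minimizing the sum of a convex and a $\mu$-strongly convex function with $2N$ proximal evaluations, Chari, Jang, Ryu, and A\c{c}\i{}kme\c{s}e (2026) showed that Fast Douglas--Rachford Splitting (FDR) reaches squared distance $R^2/(1+4N^2\mu^2)$ from the solution, and that no deterministic method guarantees less than $R^2/(1+2N\mu)^2$. Here $R$ is the initial primal-dual distance. We give short, self-contained proofs of both bounds. The first compares the two diagonals of a parallelogram, and the second reads off the formula for projecting onto an affine subspace. Changing the first step of each argument also gives the exact minimax rate, $R^2/(\sqrt{1+\mu^2}+(2N-1)\mu)^2$, which disproves the conjecture that FDR is exactly optimal.
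\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)+g(x),
\end{equation}
in which $f,g\colon\R^d\to\R\cup\{\infty\}$ are closed proper convex functions accessed through their proximal operators, and $g$ is $\mu$-strongly convex with $\mu>0$. The classical methods for \eqref{eq:problem} are Douglas--Rachford and Peaceman--Rachford splitting \cite{LM}. The accelerated methods of Chambolle and Pock \cite{CP} and of Davis and Yin \cite{DY} approach the minimizer $x_\star$ at the rate $\|x_N-x_\star\|^2=\mathcal{O}(1/N^2)$.

Chari, Jang, Ryu, and A\c{c}\i{}kme\c{s}e \cite{CJRA} found the optimal leading constant in this rate. Their main result has two halves: with $R$ the initial primal-dual distance, their method FDR guarantees $\|x_N-x_\star\|^2\le R^2/(1+4N^2\mu^2)$, while every deterministic method making $2N$ proximal evaluations has $\|x_N-x_\star\|^2\ge R^2/(1+2N\mu)^2$ on some instance.

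\paragraph{Contributions.}
Our main contribution is a simpler proof of both halves. Theorems~\ref{thm:rate}, \ref{thm:span}, and~\ref{thm:det} below are the three theorems of \cite{CJRA}, with the dimension requirement of the last one relaxed from $4N+4$ to $4N+2$. The proofs use only linear algebra and the facts in Section~\ref{ss:prelim}. As a by-product, Section~\ref{s:exact} closes the gap between the two halves: the best possible guarantee is
\[
\|x_N-x_\star\|^2\le\frac{R^2}{\bigl(\sqrt{1+\mu^2}+(2N-1)\mu\bigr)^2},
\]
and a single method attains it for all $N$.

\subsection{Notation and preliminaries}\label{ss:prelim}
We write $\iota_C$ for the indicator function of a closed convex set $C$ and $\Pi_C$ for the projection onto it. For a closed proper convex $h$ and $\gamma>0$, the point $y=\prox_{\gamma h}(z)$ minimizes $h+\frac1{2\gamma}\|\cdot-z\|^2$ and satisfies $(z-y)/\gamma\in\partial h(y)$. If $h$ is $\mu$-strongly convex, then
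\[
\langle y-y',v-v'\rangle\ge\mu\|y-y'\|^2\qquad\text{for } v\in\partial h(y),\ v'\in\partial h(y'),
\]
and for convex $h$ this holds with $\mu=0$. We refer to these inequalities as (strong) monotonicity \cite{BC}. Expanding the squares shows that
\begin{equation}\label{eq:acute}
\langle a,b\rangle\ge0\quad\Longrightarrow\quad \|a-b\|\le\|a+b\|\quad\text{and}\quad\|a\|\le\|a+b\|.
\end{equation}

An \emph{instance} consists of $f,g$ as in \eqref{eq:problem} and a pair $(x_\star,u_\star)$ with $u_\star\in\partial g(x_\star)$ and $-u_\star\in\partial f(x_\star)$. These inclusions make $x_\star$ the minimizer of $f+g$. Given a starting pair $(x_0,u_0)$, we set
\[
R^2=\|x_0-x_\star\|^2+\|u_0-u_\star\|^2 .
\]

\subsection{Proof mechanisms}
We indicate what is taken from \cite{CJRA} and what is replaced.

\paragraph{Upper bound.}
The proof in \cite{CJRA} expands the differences of a Lyapunov sequence in four separate cases. Our quantity $P_k^2$ is a constant multiple of that sequence for $0\le k<N$. We observe that the reciprocal stepsizes increase by $2\mu$ per iteration, and that this makes each proximal step an instance of \eqref{eq:acute}. The four expansions are then unnecessary.

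\paragraph{Lower bound.}
Up to scale, our hard instance is that of \cite{CJRA} with its line segments extended to lines. Describing the resulting affine subspaces by their normals has two benefits. First, the dual solution is obtained by keeping the odd terms in an expansion of the primal solution, so there are no normal-cone inequalities to verify. Second, the proximal operators have a formula that an adversary can evaluate while the instance is still being built. This replaces the six lemmas on zero-respecting sequences and lifted functions in \cite[Section~3.3]{CJRA} by two paragraphs.

\subsection{Prior works}
The closest work is \cite{CJRA}, and we know of no other proof of its theorems. Applying \eqref{eq:acute} to a monotone operator is the classical proof that reflected resolvents are nonexpansive \cite{Minty,LM}. Brice\~no-Arias and Rold\'an \cite{BR} combine this with moving a quadratic from one function to the other, obtaining linear rates for Peaceman--Rachford splitting under smoothness assumptions. Our treatment of $g$ uses the same kind of shift.

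Distributing the links of a chain alternately between two functions appears in the lower bounds of Arjevani and Shamir \cite{AS} and, for proximal oracles, of Woodworth and Srebro \cite{WS}. Choosing new directions orthogonal to past queries is the resisting oracle technique, which goes back to Nemirovsky and Yudin \cite{NY} and is also used in \cite{WS}. Computer-assisted procedures for simplifying convergence proofs are developed in \cite{BT,Yoon}; we do not use them here.

\section{Fast Douglas--Rachford Splitting}\label{s:fdr}
Given $N\ge1$ and $(x_0,u_0)$, the method of \cite{CJRA} sets $w_0=x_0-\eta_0u_0$ and iterates
\begin{equation}\tag{FDR}\label{eq:fdr}
\begin{aligned}
y_{k+1}&=\prox_{\eta_kg}(2x_k-w_k)\\
w_{k+1}&=y_{k+1}-\frac{\eta_{k+1}}{\eta_k}(2x_k-w_k-y_{k+1})\\
x_{k+1}&=\prox_{\eta_{k+1}f}(w_{k+1})
\end{aligned}
\end{equation}
for $k=0,\dots,N-1$, with stepsizes $\eta_k=2N\mu/(1+4kN\mu^2)$.

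\begin{theorem}\label{thm:rate}
For every instance and every starting pair, the output of \ref{eq:fdr} satisfies
\[
\|x_N-x_\star\|^2\le\frac{R^2}{1+4N^2\mu^2}.
\]
\end{theorem}

\paragraph{Discussion.}
The proof uses $f$ and $g$ only through monotonicity. With resolvents in place of proximal operators, it therefore applies unchanged to the inclusion $0\in(\mathbb{A}+\mathbb{B})x$, where $\mathbb{A}$ and $\mathbb{B}$ are maximal monotone and $\mathbb{B}$ is $\mu$-strongly monotone.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{ss:rate}
Put $s_k=1/\eta_k$, so that $s_0=1/(2N\mu)$ and $s_{k+1}=s_k+2\mu$. The vectors
\[
v_{k+1}=s_k(2x_k-w_k-y_{k+1}),\qquad u_{k+1}=s_{k+1}(x_{k+1}-w_{k+1})
\]
satisfy $v_{k+1}\in\partial g(y_{k+1})$ and $-u_{k+1}\in\partial f(x_{k+1})$, and the iteration reads
\begin{equation}\label{eq:steps}
s_ky_{k+1}+v_{k+1}=s_kx_k+u_k,\qquad
s_{k+1}y_{k+1}-v_{k+1}=s_{k+1}x_{k+1}-u_{k+1}.
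\end{equation}
Let a bar denote subtraction of $x_\star$ from $x_k,y_k$ and of $u_\star$ from $u_k,v_k$. The barred vectors also satisfy \eqref{eq:steps}. Define
\[
P_k=\|s_k\bar x_k+\bar u_k\|,\qquad M_k=\|s_k\bar x_k-\bar u_k\|.
\]
Monotonicity of $\partial f$ lets us apply \eqref{eq:acute} to $a=s_k\bar x_k$ and $b=-\bar u_k$, giving
\begin{equation}\label{eq:fstep}
P_k\le M_k\quad\text{and}\quad s_k\|\bar x_k\|\le M_k\qquad(1\le k\le N).
\end{equation}
Strong monotonicity of $\partial g$ lets us apply it to $a=(s_k+\mu)\bar y_{k+1}$ and $b=\bar v_{k+1}-\mu\bar y_{k+1}$. Here $a+b$ and $a-b$ are the barred left-hand sides of \eqref{eq:steps}, so
\begin{equation}\label{eq:gstep}
M_{k+1}\le P_k\qquad(0\le k<N).
\end{equation}
Chaining these inequalities and using Cauchy--Schwarz,
\[
s_N\|\bar x_N\|\le M_N\le\dots\le M_1\le P_0\le\sqrt{1+s_0^2}\;R.
\]
Since $s_N=s_0+1/s_0$, this says $\|\bar x_N\|^2\le R^2/(1+s_0^{-2})=R^2/(1+4N^2\mu^2)$. \qed

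\section{Matching lower bound}
One family of instances gives both lower bounds. Against span methods we fix its directions in advance, and against general methods we choose them during the run.

\subsection{Proximal span condition}
Fix $N\ge1$ and $\mu>0$. As in \cite{CJRA}, a \emph{deterministic $N$-step prox-prox method} makes $2N$ oracle calls and then outputs a point $x_N$. In call $i\in\{0,\dots,2N-1\}$ it selects a point $z_i$, a stepsize $\gamma_i>0$, and one of the two functions, and it receives $\prox_{\gamma_if}(z_i)$ or $\prox_{\gamma_ig}(z_i)$ accordingly. The selections and the output are arbitrary functions of $(x_0,u_0)$ and the earlier answers.

Let $r_i$ be $z_i$ minus the answer to call $i$. The method satisfies the \emph{proximal span condition} if
\[
z_i\in x_0+\spn\{u_0,r_0,\dots,r_{i-1}\}\quad(0\le i<2N),\qquad
x_N\in x_0+\spn\{u_0,r_0,\dots,r_{2N-1}\}.
\]

\begin{theorem}\label{thm:span}
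Let $d\ge2N+2$. For every starting pair in $\R^d\times\R^d$ there is an instance with $R>0$ on which every deterministic $N$-step prox-prox method satisfying the proximal span condition has
\begin{equation}\label{eq:lower}
\|x_N-x_\star\|^2\ge\frac{R^2}{(1+2N\mu)^2}=\frac{R^2}{1+4N^2\mu^2+4N\mu}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:span}}\label{ss:span}
The construction has two parameters, an integer $m\ge1$ and a number $\sigma_0>0$. Only $m=2N$ and $\sigma_0=1$ are needed before Section~\ref{s:exact}. Put $\sigma_j=\sigma_0+j\mu$, and let $a_0,\dots,a_m\in\R^d$ be mutually orthogonal with
\begin{equation}\label{eq:lengths}
\|a_j\|^2=\frac{\sigma_j\sigma_{j+1}}{\mu}\quad(j<m),\qquad\|a_m\|^2=\sigma_m.
\end{equation}
Since $\mu/(\sigma_j\sigma_{j+1})=1/\sigma_j-1/\sigma_{j+1}$, we have $\sum_{i\ge j}\|a_i\|^{-2}=1/\sigma_j$. Set $b_0=a_0$ and $c_0=1$, and set $b_j=a_j-a_{j-1}$ and $c_j=0$ for $1\le j\le m$. Split the equations $\langle b_j,x\rangle=c_j$ by parity:
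\[
C=\{x:\langle b_j,x\rangle=c_j\text{ for all even }j\},\qquad
D=\{x:\langle b_j,x\rangle=c_j\text{ for all odd }j\}.
\]
Normals $b_j$ of the same parity are mutually orthogonal. Define
\[
t=\sum_{i=0}^m\frac{a_i}{\|a_i\|^2}=\sum_{j=0}^m\frac{b_j}{\sigma_j},
\qquad q=\mu\sum_{j\text{ odd}}\frac{b_j}{\sigma_j},
\]
where the second form of $t$ comes from $a_i=b_0+\dots+b_i$. As $\langle a_j,t\rangle=1$ for every $j$, we have $t\in C\cap D$.

\begin{lemma}\label{lem:norms}
We have $\|t\|^2=1/\sigma_0$ and $\|q\|^2=m\mu$. If $p\perp a_m$, then $\|p-t\|^2\ge1/\sigma_m$.
\end{lemma}
\begin{proof}
The claims about $t$ follow from its expansion in the orthogonal vectors $a_i$. By \eqref{eq:lengths}, $\|b_j\|^2=\sigma_j(\sigma_{j-1}+\sigma_{j+1})/\mu=2\sigma_j^2/\mu$ for $0<j<m$, and $\|b_m\|^2=\sigma_m^2/\mu$. So each odd $j<m$ contributes $2\mu$ to $\|q\|^2$, and $j=m$ contributes $\mu$ if $m$ is odd.
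\end{proof}

\begin{lemma}\label{lem:chain}
Let $0\le i\le m$ and let $p$ be orthogonal to $a_i,\dots,a_m$. Then $\Pi_C(p)$ and $\Pi_D(p)$ are given by
\begin{equation}\label{eq:proj}
p-\sum_{j\le i}\frac{\langle b_j,p\rangle-c_j}{\|b_j\|^2}\,b_j,
\end{equation}
with the sum restricted to even $j$ for $C$ and to odd $j$ for $D$.
\end{lemma}
\begin{proof}
Without the restriction $j\le i$, this is the projection onto an intersection of hyperplanes with orthogonal normals. For $j>i$ we have $\langle b_j,p\rangle=0=c_j$.
\end{proof}

The hard functions are
\begin{equation}\label{eq:hard}
f(x)=\iota_D(x-x_0)-\langle u_0,x\rangle,\qquad
g(x)=\iota_C(x-x_0)+\frac\mu2\|x-x_0\|^2+\langle u_0,x\rangle.
\end{equation}
The vector $q$ is a combination of the odd $b_j$, so it is normal to $D$. The vector $q-\mu t$ is a combination of the even $b_j$, so it is normal to $C$. Hence $x_\star=x_0+t$ and $u_\star=u_0+q$ satisfy $-u_\star\in\partial f(x_\star)$ and $u_\star\in\partial g(x_\star)$. Completing the square shows that the answer to call $i$ is
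\begin{equation}\label{eq:oracle}
\begin{aligned}
\prox_{\gamma_if}(z_i)&=x_0+\Pi_D(p_i),&&\text{where } p_i=z_i-x_0+\gamma_iu_0,\quad\text{or}\\
\prox_{\gamma_ig}(z_i)&=x_0+\Pi_C(p_i),&&\text{where } p_i=(z_i-x_0-\gamma_iu_0)/(1+\gamma_i\mu).
\end{aligned}
\end{equation}

Now take $m=2N$ and $\sigma_0=1$. Lemma~\ref{lem:norms} gives $R^2=1+2N\mu=\sigma_m$, and therefore
\begin{equation}\label{eq:goal}
x_N-x_0\perp a_m\quad\Longrightarrow\quad\|x_N-x_\star\|^2\ge\frac1{\sigma_m}=\frac{R^2}{(1+2N\mu)^2}.
\end{equation}
Since $d\ge2N+2$, we may choose all the $a_j$ orthogonal to $u_0$. Let $S_i=\spn\{u_0,a_0,\dots,a_{i-1}\}$. If $r_0,\dots,r_{i-1}\in S_i$, then the span condition puts $z_i-x_0$ and $p_i$ in $S_i$, and Lemma~\ref{lem:chain} gives $r_i\in S_{i+1}$. By induction all the $r_i$ lie in $S_m$. Hence so does $x_N-x_0$, and \eqref{eq:goal} applies. \qed

\subsection{Extension to all deterministic methods}\label{ss:det}

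\begin{theorem}\label{thm:det}
Let $d\ge4N+2$. For every deterministic $N$-step prox-prox method on $\R^d$ and every starting pair, there is an instance with $R>0$ on which \eqref{eq:lower} holds.
\end{theorem}
\begin{proof}
Keep $m=2N$ and $\sigma_0=1$, and choose the $a_j$ while the method runs. Call $i$ determines the point $p_i$ in \eqref{eq:oracle}. Choose $a_i$, of the length prescribed by \eqref{eq:lengths}, orthogonal to
\[
a_0,\dots,a_{i-1},\ p_0,\dots,p_i.
\]
Answer the call by \eqref{eq:oracle}, using the expression \eqref{eq:proj} for the projection; it involves only $p_i$ and $a_0,\dots,a_i$. When the method outputs $x_N$, put $p_m=x_N-x_0$ and choose $a_m$ by the same rule. Each choice is possible, since it has at most $2m+1<d$ orthogonality constraints.

The vectors $a_0,\dots,a_m$ now define the instance \eqref{eq:hard}. Each $p_i$ is orthogonal to $a_i,\dots,a_m$, so by Lemma~\ref{lem:chain} every answer we gave is correct for this instance. Being deterministic, the method makes the same calls and returns the same $x_N$ when run on it. Finally $x_N-x_0\perp a_m$, so \eqref{eq:goal} applies.
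\end{proof}

This completes the proof of the results of \cite{CJRA}.

\section{Exact optimal rate}\label{s:exact}
Both arguments can be sharpened at their first step. Let $\rho=\sqrt{1+\mu^2}$. The \emph{modified method} is \ref{eq:fdr} with different stepsizes and a different formula for $w_1$:
\[
\eta_k=\frac1{\rho+(2k-1)\mu}\quad(k\ge0),\qquad w_1=y_1-\eta_1u_0.
\]
It does not depend on $N$.

\begin{theorem}\label{thm:exact}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] For every instance and every starting pair, the modified method satisfies
\[
\|x_N-x_\star\|^2\le\frac{R^2}{(\rho+(2N-1)\mu)^2}.
\]
\item[(b)] Let $d\ge4N+1$. For every deterministic $N$-step prox-prox method on $\R^d$ and every starting pair, there is an instance with $R>0$ on which
\[
\|x_N-x_\star\|^2\ge\frac{R^2}{(\rho+(2N-1)\mu)^2}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
From $\mu<\rho<1+\mu$ we get
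\[
1+4N^2\mu^2<(\rho+(2N-1)\mu)^2<(1+2N\mu)^2.
\]
The conclusion of \cite{CJRA} conjectures that the bound of Theorem~\ref{thm:rate} is exactly optimal and that \eqref{eq:lower} is loose. For every $N\ge1$ and $\mu>0$, the second statement is true and the first is false.

\subsection{Proof of Theorem~\ref{thm:exact}}
(a) Use the notation of Section~\ref{ss:rate}. We still have $s_{k+1}=s_k+2\mu$, and now $s_0=\rho-\mu$ and $s_1=\rho+\mu$, so $s_0s_1=1$ and $2\rho s_1=1+s_1^2$. The only change in \eqref{eq:steps} is that for $k=0$ the second equation becomes $s_1y_1-u_0=s_1x_1-u_1$. Thus \eqref{eq:fstep} and \eqref{eq:gstep} hold for $k\ge1$, and $M_1=\|s_1\bar y_1-\bar u_0\|$. By strong monotonicity,
\[
\rho\|\bar y_1\|^2\le\langle\bar y_1,s_0\bar y_1+\bar v_1\rangle=\langle\bar y_1,s_0\bar x_0+\bar u_0\rangle.
\]
Multiplying by $2s_1$ and completing squares gives
\[
\|s_1\bar y_1-\bar u_0\|^2+\|\bar y_1-\bar x_0\|^2\le R^2.
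\]
Hence $s_N\|\bar x_N\|\le M_N\le M_1\le R$, which is the claim.

\medskip
(b) Take $m=2N-1$. The first call depends only on $(x_0,u_0)$, so we can arrange that the function it queries carries the set $D$.
\begin{itemize}
\item If it queries $f$, use \eqref{eq:hard} with $\sigma_0=1$. Then $R^2=1+m\mu$.
\item If it queries $g$, exchange $C$ and $D$ in \eqref{eq:hard} and \eqref{eq:oracle}, and take $\sigma_0=\rho$. Since $q$ is normal to $D$ and $q-\mu t$ is normal to $C$, we may take $x_\star=x_0+t$ and $u_\star=u_0+\mu t-q$. From $t\in D$ we get $\langle q,t\rangle=0$, so Lemma~\ref{lem:norms} gives $R^2=(1+\mu^2)\|t\|^2+\|q\|^2=\rho+m\mu$.
\end{itemize}
In both cases $R^2=\sigma_m\le\rho+m\mu$, and the first call asks for $x_0+\Pi_D(p)$ at a known point $p$. Answer $x_0+p$. Number the remaining calls $0,\dots,m-1$, and treat them and the output as in the proof of Theorem~\ref{thm:det}, requiring in addition that every $a_j$ be orthogonal to $p$. This makes the first answer correct, by Lemma~\ref{lem:chain} with $i=0$. Each choice has at most $2m+2<d$ constraints. As before $x_N-x_0\perp a_m$, so
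\[
\|x_N-x_\star\|^2\ge\frac1{\sigma_m}=\frac{R^2}{\sigma_m^2}\ge\frac{R^2}{(\rho+(2N-1)\mu)^2}
\]
by Lemma~\ref{lem:norms}. \qed

\section{Conclusion}
We have reproved the upper and lower bounds of \cite{CJRA} from the inequality \eqref{eq:acute} and the projection formula \eqref{eq:proj}. Both proofs are governed by an arithmetic progression that gains $\mu$ per proximal evaluation: the reciprocal stepsizes $s_k$ in one, and the weights $\sigma_j$ in the other. Adjusting the first step makes the two progressions end at the same value, $\sqrt{1+\mu^2}+(2N-1)\mu$, which determines the exact deterministic complexity in high dimension. We have not addressed randomized methods or the exact complexity in low dimension.

\end{document}
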